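# A Short Proof of Provable Robustness for Fractional $\ell_p$ Threat Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified defenses are available for many threat models, including attacks bounded in the fractional $\ell_p$ quasi-norms, $0<p<1$. The guarantee in that setting is a theorem of Levine and Feizi (2022): smoothing with bins of random width can make a classifier Lipschitz with respect to a sum of concave functions of the coordinate differences. We give a short proof of all three parts of this theorem. It rests on one identity: two values at distance $z$ fall in different bins with probability $\Pr(s<z)$, where $s$ is the random offset of the bins. Matching a concave function $g$ then amounts to checking that $s$ has density $g'$, which takes one line. The proof needs no case analysis of ceilings, no integration by parts, and no separate normalization computation. It also covers the quantized form of the theorem.

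## 1 Introduction

Deep classifiers can be misled by small, deliberately chosen changes to their inputs (Szegedy et al., 2014). A certified defense responds by proving that a prediction stays the same throughout a neighborhood of the input. Randomized smoothing (Cohen et al., 2019) obtains such proofs by averaging a base classifier over noisy copies of the input.

Levine and Feizi (2021) introduced a form of smoothing in which each coordinate is replaced by the bin containing it, in a randomly shifted grid. This yields $\ell_1$ certificates. Levine and Feizi (2022) then made the bin width random as well, and obtained Lipschitz guarantees for a family of metrics which includes

$$\ell_p^p(\mathbf x,\mathbf y)=\sum_{i=1}^d|x_i-y_i|^p,\qquad 0<p<1 .$$

Their proof is organized around the bin width. It finds the probability that a grid of fixed width separates two values, and then integrates this against the distribution of widths.

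In this work, we organize the proof around the *offset* of the grid. Two values are separated when the next divider after the smaller one comes before the larger one. The distance to that divider has the same distribution as the offset. So the separation probability, as a function of distance, is the distribution function of the offset.

In summary, we prove the main theorem of Levine and Feizi (2022), and its quantized form, from this one observation and under the original hypotheses. The complete proof of the main theorem is Appendix A.1. As a by-product, we sharpen the worst-case rounding bound used in derandomization.

## 2 Related Works

The theorems, the construction, and the use of a union bound over coordinates are due to Levine and Feizi (2021, 2022). We know of no later proof of the 2022 theorem. For grids with at most one divider in $[0,1]$, Levine and Feizi (2021) already argue directly from the position of that divider.

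The closest other work is on kernel approximation. The random binning features of Rahimi and Recht (2007) use shifted grids whose width has density $zk''(z)$, for a convex kernel $k$. With $k=1-g$, this is the density in Theorem 1-c below. Their analysis writes $k$ as a mixture of triangular kernels. Chen et al. (2016) identify this with the representation behind Pólya's criterion (see Durrett, 2010, Theorem 3.3.10).

Both of our ingredients are classical. The distance to the next divider is the forward recurrence time of renewal theory (Cox, 1962). That a decreasing density is a mixture of uniform densities is due to Khinchin (1938); see Jones (2022) for the discrete version, and Wilson (2000) for a use of such mixtures with random grids. Our contribution is to notice that these two ideas reduce the theorem to a statement about the offset. We prove what we need of each.

## 3 Notation and Preliminaries

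We write $\mathcal U(0,b)$ for the uniform distribution on $(0,b)$, $\mathbf 1_{(\cdot)}$ for an indicator, and $[d]$ for $\{1,\dots,d\}$. For real $a$ and $b>0$, we set $a \bmod b:=a-b\lfloor a/b\rfloor$. The two definitions below are from Levine and Feizi (2022).

**Definition 1 (Elementwise-concave metric).** Let $g_1,\dots,g_d:[0,1]\to[0,1]$ be nondecreasing and concave, with $g_i(0)=0$. They define the elementwise-concave metric (ECM)

$$d(\mathbf x,\mathbf y):=\sum_{i=1}^d g_i(\delta_i),\qquad \delta_i:=|x_i-y_i|,\qquad \mathbf x,\mathbf y\in[0,1]^d .$$

**Definition 2 (Variable-$\Lambda$ smoothing).** In dimension $i$, draw a width $\Lambda_i$ from a distribution $\mathcal D_i$ on $(0,1]\cup\{\infty\}$. Given a finite $\Lambda_i$, draw an offset $s_i\sim\mathcal U(0,\Lambda_i)$, and call the points of $s_i+\Lambda_i\mathbb Z$ *dividers*. The first divider at or after $x$ is

$$u_i(x):=\Lambda_i\left\lceil\frac{x-s_i}{\Lambda_i}\right\rceil+s_i ,$$

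and the bin of $x_i$ has endpoints

$$x_i^{\text{lower}}:=\max(u_i(x_i)-\Lambda_i,\,0),\qquad x_i^{\text{upper}}:=\min(u_i(x_i),\,1).$$

When $\Lambda_i=\infty$, the endpoints are $0$ and $1$. A measurable base function $f:[0,1]^d\times[0,1]^d\to[0,1]$ is smoothed to

$$p_{\mathcal D,f}(\mathbf x):=\mathbb E\left[f(\mathbf x^{\text{lower}},\mathbf x^{\text{upper}})\right].$$

The pairs $(\Lambda_i,s_i)$ for different $i$ may depend on each other in any way.

We add one convention: $s_i:=\infty$ when $\Lambda_i=\infty$. We say that $x_i$ and $y_i$ are *split* if $(x_i^{\text{lower}},x_i^{\text{upper}})\ne(y_i^{\text{lower}},y_i^{\text{upper}})$. The result to be proved is the following.

**Theorem 1 (Levine and Feizi, 2022, Theorem 2).** *In the setting of Definitions 1 and 2:*

**(a)** *The values $x_i$ and $y_i$ are split with probability $\Pr_i^{\text{split}}(\delta_i)$, where*

$$\Pr\nolimits_i^{\text{split}}(z):=\Pr(\Lambda_i\le z)+z\,\mathbb E\left[\frac{\mathbf 1_{(z<\Lambda_i\le1)}}{\Lambda_i}\right].$$

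**(b)** *If $\Pr_i^{\text{split}}\le g_i$ on $[0,1]$ for every $i$, then $|p_{\mathcal D,f}(\mathbf x)-p_{\mathcal D,f}(\mathbf y)|\le d(\mathbf x,\mathbf y)$ for all $\mathbf x,\mathbf y$.*

**(c)** *Let $g_i$ be continuous, and twice differentiable on $(0,1]$. Give $\mathcal D_i$*

- *density $-zg_i''(z)$ on $(0,1)$,*
- *mass $g_i'(1)$ at $1$,*
- *mass $1-g_i(1)$ at $\infty$.*

*Then $\mathcal D_i$ is a probability distribution and $\Pr_i^{\text{split}}=g_i$ on $[0,1]$. With this choice in every dimension, the Lipschitz bound in (b) holds.*

## 4 Proposed Method

The offset $s_i$ is the distance from $0$ to the next divider. Since the grid is shifted uniformly, the distance from any other fixed point to the next divider has the same distribution. This gives the identity on which our proof is based:

$$\Pr(x_i\text{ and }y_i\text{ are split})=\Pr(s_i<\delta_i). \tag{1}$$

The right-hand side involves no bins, ceilings or clipping. It depends on $\mathcal D_i$ only through the marginal distribution of $s_i$.

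Each part of Theorem 1 now has a direct meaning. The formula in part (a) is the distribution function of $s_i$, written by conditioning on $\Lambda_i$. Part (b) holds because $f$ can change only if some coordinate is split. Part (c) says that **the offset has density $g_i'$**. Indeed, a width $w$ spreads its mass evenly over $(0,w)$. The resulting factor $1/w$ cancels the $w$ in $-wg_i''(w)$, and what remains integrates to $g_i'$.

Taking $g_i(z)=z^p/\alpha$ recovers the fractional $\ell_p$ guarantee.

**Corollary 1 (Levine and Feizi, 2022).** *Let $0<p\le1$ and $\alpha\ge1$. Let each $\mathcal D_i$ be the mixture of $\mathrm{Beta}(p,1)$, the point $1$ and the point $\infty$, with weights $\frac{1-p}{\alpha}$, $\frac p\alpha$ and $1-\frac1\alpha$. Then $p_{\mathcal D,f}$ is $1/\alpha$-Lipschitz in the $\ell_p^p$ metric.*

## 5 Quantization and Derandomization

Deterministic certificates use a quantized form of the construction. Coordinates, finite widths, and the arguments of each $g_i$ are restricted to $[0,1]_{(q)}:=\{0,\frac1q,\dots,1\}$. Given $\Lambda_i=j/q$, the offset is uniform on the midpoints $m_1,\dots,m_j$, where $m_k:=(k-\frac12)/q$.

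Fixing $i$, we replace the derivative $g_i'$ by the increments

$$a_k:=g_i\left(\tfrac kq\right)-g_i\left(\tfrac{k-1}q\right)\quad(k\in[q]),\qquad a_{q+1}:=0 .$$

That $g_i$ is concave and nondecreasing now means $a_1\ge\dots\ge a_q\ge0$.

**Theorem 2 (Levine and Feizi, 2022, Theorem 3).** *For quantized smoothing, parts (a) and (b) of Theorem 1 hold with $[0,1]_{(q)}$ in place of $[0,1]$. In addition:*

**(c)** *The masses*

$$\Pr(\Lambda_i=j/q)=j(a_j-a_{j+1})\quad(j\in[q]),\qquad\Pr(\Lambda_i=\infty)=1-g_i(1)$$

*form a probability distribution, for which $\Pr_i^{\text{split}}=g_i$ on $[0,1]_{(q)}$.*

These are the masses of the original statement, written in terms of increments. Figure 1 illustrates the proof.

```
   Λ = 1/4     ■
   Λ = 1/4     ■
   Λ = 3/4     ■     ■     ■
   Λ = 1       ■     ■     ■     ■
         s =  1/8   3/8   5/8   7/8
```

*Figure 1: An example with $q=4$ and $(a_1,\dots,a_4)=(0.4,0.2,0.2,0.1)$. Each square is an outcome $(\Lambda,s)$ of probability $0.1$, and the remaining $0.1$ goes to $\Lambda=\infty$. Counting by rows gives the distribution of the width. Counting by columns gives $\Pr(s=m_k)=a_k$.*

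To evaluate the smoothed function exactly with $B$ samples, Levine and Feizi (2022) require the probability of every outcome $(\Lambda_i,s_i)$ to be a multiple of $1/B$. By rounding the distribution of the width, they show that this costs an error of less than $(q^2+q)/(2B)$ in $\Pr_i^{\text{split}}$. Rounding the distribution of the offset does better.

**Corollary 2.** *For every quantized $g_i$ and integer $B\ge1$, there is a $\mathcal D_i$ under which all outcome probabilities are multiples of $1/B$ and*

$$g_i(z)-\frac qB<\Pr\nolimits_i^{\text{split}}(z)\le g_i(z)\qquad\forall z\in[0,1]_{(q)} .$$

*When $B\ge q$, no number smaller than $q/B$ works for all $g_i$.*

## 6 Results

Table 1 compares our proof with the original one.

| Step | Levine and Feizi (2022) | This work |
|---|---|---|
| Split probability | Cases on $\delta/\Lambda$, then on a difference of ceilings, with subcases | One rotation of a circle |
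| Clipping to $[0,1]$ | Separate arguments for $\Lambda<1$ and $\Lambda=1$ | One chain of inequalities |
| Lipschitz bound | Union bound, then conditioning | One pointwise inequality |
| Matching $g$ | Three computations (total mass, $z=1$, $z<1$), with two integrations by parts | One density, integrated once |
| Quantized form | A second case analysis, and reindexed sums of second differences | The same rotation, and telescoping |

*Table 1: The steps of the two proofs.*

The integrations by parts in the original proof produce a boundary term $0\cdot g'(0)$. This needs a limiting argument for $g(z)=z^p$, where $g'(0)=\infty$. No such term arises here.

As a second baseline, one could assemble a proof from the kernel literature of Section 2. That route derives the triangular kernel of a fixed grid, checks that clipping preserves it, and writes $1-g$ as a mixture of such kernels. Pólya's representation must also be adapted from the half-line to $[0,1]$, to produce the atoms at $1$ and $\infty$.

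Our Equation 3 below is essentially the first step of the textbook proof of that representation. The saving is that, by Equation 1, this step already computes the density of the quantity we want. There is no need to derive triangular kernels from the grid, or to recover them from a double integral. The Lipschitz guarantee for the constructed distribution follows from Equations 1 and 3 and a union bound alone.

## 7 Limitations

Theorems 1 and 2 are not new, and our proof does not change any reported certificate. Corollary 2 improves a worst-case bound by a factor of $(q+1)/2$, which is $128$ for standard images. It does not replace the integer program of Levine and Feizi (2022) at small budgets: for $q=255$ and $B=1000$ our bound is $0.255$, while their solutions for $p=\frac12$ and $p=\frac13$ have error at most $0.02$.

## 8 Conclusion

In this work, we showed that the split probability in Variable-$\Lambda$ smoothing is the distribution function of the grid offset. This reduces the continuous theorem to the computation of one density, and the quantized theorem to a telescoping sum. It also suggests treating the offset distribution as the design variable when building derandomized defenses.

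## Appendix A: Proofs

We omit the index $i$ whenever only one dimension is involved.

### A.1 Proof of Theorem 1

We begin with Equation 1.

**Lemma 1.** *Values $0\le x\le y\le1$ are split with probability $\Pr(s<y-x)$.*

*Proof.* Condition on $\Lambda$. If $\Lambda=\infty$, both probabilities are zero, so let $\Lambda$ be finite.

If $y\le u(x)$, then $u(y)=u(x)$, and the values are not split. If $y>u(x)$, then $x^{\text{upper}}\le u(x)<y\le y^{\text{upper}}$, and they are split. So a split is the event $u(x)-x<y-x$.

Now $u(x)-x=(s-x)\bmod\Lambda$. This has the same distribution as $s$, because rotating a circle of length $\Lambda$ preserves the uniform distribution. $\square$

The three parts follow in order.

**Part (a).** *The split probability is $\Pr^{\text{split}}(\delta)$.*

*Proof.* Let $z\in[0,1]$. Given $\Lambda$, the event $s<z$ has probability $1$ if $\Lambda\le z$, probability $z/\Lambda$ if $z<\Lambda\le1$, and probability $0$ if $\Lambda=\infty$. Averaging over $\Lambda$,

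$$\Pr(s<z)=\Pr\nolimits^{\text{split}}(z). \tag{2}$$

Now apply Lemma 1. $\square$

**Part (b).** *If $\Pr_i^{\text{split}}\le g_i$ for all $i$, then $p_{\mathcal D,f}$ is 1-Lipschitz.*

*Proof.* The values of $f$ lie in $[0,1]$, and its two arguments agree at $\mathbf x$ and $\mathbf y$ unless some coordinate is split. So for every outcome of the noise,

$$\left|f(\mathbf x^{\text{lower}},\mathbf x^{\text{upper}})-f(\mathbf y^{\text{lower}},\mathbf y^{\text{upper}})\right|\le\sum_{i=1}^d\mathbf 1_{(x_i,\,y_i\text{ are split})}.$$

Taking expectations and using part (a) gives $|p_{\mathcal D,f}(\mathbf x)-p_{\mathcal D,f}(\mathbf y)|\le\sum_i g_i(\delta_i)$. $\square$

**Part (c).** *The prescribed $\mathcal D$ is a probability distribution, and $\Pr^{\text{split}}=g$.*

*Proof.* $\mathcal D$ is a nonnegative measure, because $g$ is concave, nondecreasing and at most $1$. Given a finite width $w$, the offset has density $\mathbf 1_{(t<w)}/w$ at $t\in(0,1)$. Integrating over $w$ against $\mathcal D$, its marginal density on $(0,1)$ is

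$$\int_t^1\frac{-wg''(w)}{w}\,dw+g'(1)=g'(t). \tag{3}$$

So for every $z\in[0,1]$, the event $s<z$ has mass $\int_0^zg'(t)\,dt=g(z)$.

This computation did not assume that $\mathcal D$ has total mass $1$. At $z=1$ it shows that the finite widths have mass $g(1)$, so the total is $g(1)+(1-g(1))=1$. Equation 2 now gives $\Pr^{\text{split}}=g$, and the last assertion of the theorem follows from part (b). $\square$

This completes the proof. We add two remarks on the hypotheses of part (c).

*Regularity.* We did not assume that $g''$ is continuous or that $g'(0)$ is finite. Forming the marginal density uses only Tonelli's theorem. The two integrals use the fundamental theorem of calculus in the following form: if $h$ is monotone and continuous on $[a,b]$, and differentiable throughout $(a,b)$, then $\int_a^bh'=h(b)-h(a)$. This holds because the derivative of a monotone function is integrable, so Theorem 7.21 of Rudin (1987) gives the formula on closed subintervals of $(a,b)$, and continuity extends it to the endpoints.

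*Continuity at zero.* We read "continuous" as including the point $0$, as do Levine and Feizi (2022, Appendix D). This loses nothing. If $g$ jumps at $0$, Equation 3 shows that the prescribed masses sum to $1-g(0^+)<1$, so they do not define a distribution.

### A.2 Proof of Corollary 1

For $g(z)=z^p/\alpha$, we have

$$-zg''(z)=\frac{1-p}{\alpha}\cdot pz^{p-1},\qquad g'(1)=\frac p\alpha,\qquad 1-g(1)=1-\frac1\alpha .$$

Since $pz^{p-1}$ is the $\mathrm{Beta}(p,1)$ density, Theorem 1-c applies, with metric $\ell_p^p/\alpha$. $\square$

### A.3 Proof of Theorem 2

**Parts (a) and (b).** The proofs of Lemma 1 and of parts (a) and (b) used two properties of the offset, given a finite $\Lambda$. Both still hold when $\Lambda=j/q$ and $x,z\in[0,1]_{(q)}$:

- $(s-x)\bmod\Lambda$ has the same distribution as $s$, because this map cyclically permutes $m_1,\dots,m_j$.
- $s<z$ has probability $\min(z/\Lambda,1)$, because $\min(qz,j)$ of these $j$ midpoints lie below $z$.

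Those proofs, including Equation 2, therefore apply unchanged.

**Part (c).** The masses are nonnegative, since $a_j\ge a_{j+1}$ and $g(1)\le1$. The width $j/q$ shares its mass equally among $m_1,\dots,m_j$. So the event $s=m_k$ has mass

$$\sum_{j=k}^q(a_j-a_{j+1})=a_k ,$$

and the event $s<k/q$ has mass $a_1+\dots+a_k=g(k/q)$. Taking $k=q$ shows that the total mass is $1$, and Equation 2 gives $\Pr^{\text{split}}=g$ on $[0,1]_{(q)}$. $\square$

### A.4 Proof of Corollary 2

Let $\tilde a_k:=\lfloor Ba_k\rfloor/B$ and $\tilde g(k/q):=\tilde a_1+\dots+\tilde a_k$. Rounding down preserves the order of the increments, so $\tilde g$ is concave and nondecreasing. Each increment loses less than $1/B$, so $g-q/B<\tilde g\le g$.

Apply Theorem 2-c to $\tilde g$. Then $\Pr^{\text{split}}=\tilde g$. Each outcome $(j/q,m_k)$ with $k\le j$ has probability $\tilde a_j-\tilde a_{j+1}$, and the outcome $\Lambda=\infty$ has probability $1-\tilde g(1)$. All of these are multiples of $1/B$.

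For sharpness, let $B\ge q$ and $0<\theta<1$, and take $g(z)=\theta qz/B$. Suppose that all outcome probabilities are multiples of $1/B$ and that $\Pr^{\text{split}}\le g$. Then $\Pr(s=m_1)=\Pr^{\text{split}}(1/q)\le\theta/B$, which forces $\Pr(s=m_1)=0$. Every finite width gives $m_1$ positive probability, so $\Lambda=\infty$ almost surely. The error at $z=1$ is therefore $\theta q/B$, which tends to $q/B$ as $\theta\to1$. $\square$
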